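\documentclass{lmcs}
\pdfoutput=1

\newcommand{\Full}{\mathrm{Full}}
\newcommand{\Circ}{\mathrm{Circ}}
\newcommand{\var}{\mathrm{var}}

\begin{document}

\title{When Circles Are Enough for Local Consistency Checking}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
   Local consistency checking with size $S$ repeatedly deletes tuples
   that fail to extend to a solution of some set of at most $S+1$
   constraints. De Nivelle's checker for generalized constraint
   satisfaction problems inspects only sets that form a circle,
   and a parity example of his shows that this can lose information.
   We ask for which constraint languages over a finite domain it loses nothing.
   For languages closed under primitive positive definitions, circles give
   the same outcome as arbitrary sets, for every $S$, exactly when there is
   a majority polymorphism. For finite languages containing equality,
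   circles reject the same instances, for every $S$, exactly when the
   language has bounded width.
   The same two borders govern the cost of the full check, when $S$ is part
   of the input and negative constraints have at most two variables.
   For closed languages, its outcome is computable in polynomial time
   if there is a majority polymorphism, and NP-hard to compute otherwise.
   For every finite language, deciding whether it rejects is in P,
   NP-complete or $\Sigma_2^p$-complete, and we give the exact criteria.
\end{abstract}

\maketitle

\section{Introduction}
\label{Sect_intro}

This paper is about a shortcut in local consistency checking.
In \cite{dN}, de Nivelle translates the matching problem of geometric
resolution into a \emph{generalized constraint satisfaction problem},
and filters this problem by solving small sets of its clauses.
Since there are too many such sets, his checker
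generates only those whose clauses can be arranged into a circle.
In Section~10 of \cite{dN}, he considers the conjecture that the other sets
are redundant. He proves it for sets of up to four clauses, and refutes
it with five clauses that express a parity contradiction.

One may wonder whether parity is to blame. More generally, for which kinds
of clauses is the conjecture true? And where it is false, could some
other efficient shortcut take the place of circles?
We answer both questions in terms of constraint languages.
We first recall the objects of \cite{dN}.

\begin{defi}
   A \emph{substlet} is an assignment of constants to a nonempty, finite set
   of variables. A \emph{clause} $c$ is a set of substlets with a common
   domain $\var(c)$. A \emph{generalized constraint satisfaction problem}
   (GCSP) $P=(\Sigma^+,\Sigma^-)$ consists of finitely many clauses
   $\Sigma^+$, and finitely many substlets $\Sigma^-$, called
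   \emph{blockings}.

   A \emph{solution} of $C\subseteq\Sigma^+$ is an assignment to
   exactly the variables of $C$ that contains a substlet from each clause
   of $C$, and contains no blocking.
   We write $\Phi(C)$ if each substlet of each clause of $C$ occurs in
   a solution of $C$.

   Two clauses are \emph{related} if they share a variable, or if some
   blocking contains a variable from each. A set of clauses is a
   \emph{circle} if it has a cyclic ordering in which neighbours are related.
   We count a single clause as a circle.
\end{defi}

\begin{defi}
   A \emph{refinement} of $P$ is obtained by deleting substlets from
   clauses. (Clauses keep their identity, and blockings do not change.)
   Let $S\geq 1$. A GCSP is \emph{$S$-consistent} if $\Phi(C)$ holds for all
   $C$ with $|C|\leq S+1$, and \emph{$S$-circle consistent} if it holds for
   all circles with $|C|\leq S+1$.
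   We write $\Full_S(P)$ and $\Circ_S(P)$ for the largest refinements of $P$
   with these properties. We say that $\Full_S$ or $\Circ_S$
   \emph{rejects} $P$ if its result has an empty clause.
   The two checkers have \emph{the same outcome} if both reject, or if
   their results are equal.
\end{defi}

\noindent
Largest refinements exist because $\Phi(C)$ is preserved under clausewise
unions. To \emph{revise} $C$ means to delete from its clauses all substlets
that occur in no solution of $C$. Revising the permitted sets in any order,
until nothing changes, computes $\Full_S(P)$ or $\Circ_S(P)$.
(The implementation in \cite{dN} also keeps a global list of forced
assignments. As in the conjecture, we work with $\Phi$ alone.)
The conjecture amounts to saying that the two checkers always have the
same outcome. It fails without any parity:

\begin{exa}
   \label{Exa_horn}
   Each of the following five clauses is definable by a Horn formula.
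   \[ \begin{array}{ll}
      (c_1) & (X_1,X_2,X_3) \ / \ \mbox{all triples over } \{0,1\}
              \mbox{ except } (1,1,1) \\
      (c_{i+1}) & (X_i,Y_i) \ / \ (0,0) \ | \ (1,0) \ | \ (1,1)
              \qquad (i=1,2,3) \\
      (c_5) & (Y_1,Y_2,Y_3) \ / \ (0,0,0) \ | \ (1,1,1)
   \end{array} \]
   Every proper subset has property $\Phi$, and the five clauses
   are not a circle. Hence $\Circ_4$ deletes nothing, while $\Full_4$ deletes
   $(1,1,1)$ from $c_5$. Unlike in the parity example, neither checker rejects.
\end{exa}

\noindent
We will see that with Horn clauses, circles may miss a deletion, but never
a rejection. The two questions therefore have to be classified separately.

\begin{defi}
   A \emph{language} $\Gamma$ is a set of relations on a finite set $D$ of
   constants. It is \emph{closed} if it contains every relation that is
   definable from its members and equality by conjunction and existential
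   quantification.
   A \emph{$\Gamma$-clause} is the set of substlets satisfying an atom
   $R(v_1,\ldots,v_n)$, with $R\in\Gamma$ and possibly repeated variables.
   For each set $W$ that is the domain of a blocking, let $R_W$ be the set of
   substlets $W\to D$ that are not blockings.
   A GCSP is \emph{over} $\Gamma$ if its clauses and all the $R_W$ are
   $\Gamma$-clauses.

   An operation on $D$ \emph{preserves} a set of tuples if the set is closed
   under its coordinatewise application. It preserves a GCSP if it preserves
   the clauses and all the $R_W$.
   A \emph{polymorphism} of $\Gamma$ is an operation that preserves every
   relation of $\Gamma$. A \emph{majority} operation satisfies
   $m(x,x,y)=m(x,y,x)=m(y,x,x)=x$. A \emph{weak near-unanimity} operation (WNU)
   has arity at least three and satisfies
   $w(y,x,\ldots,x)=w(x,y,x,\ldots,x)=\cdots=w(x,\ldots,x,y)$.
   It is \emph{idempotent} if, in addition, $w(x,\ldots,x)=x$.
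\end{defi}

\noindent
A finite language has \emph{bounded width} if its constraint satisfaction
problem is decided by consistency checking on a bounded number of
\emph{variables} (Definition~\ref{Def_width}).
Horn and 2-CNF languages have bounded width, while parity equations do not.
Our results are the following.

\begin{thm}
   \label{Thm_filter}
   Let $\Gamma$ be a closed language.
   \begin{enumerate}
   \item
      If $\Gamma$ has a majority polymorphism, then $\Circ_S$ and $\Full_S$
      have the same outcome on every GCSP over $\Gamma$, for every $S$.
      If all blockings have at most two variables, this outcome can be
      computed in polynomial time, with $S$ part of the input.
   \item
      Otherwise, there is a finite $\Gamma_0\subseteq\Gamma$ such that,
      for GCSPs over $\Gamma_0$ without blockings, $\Circ_4$ and $\Full_4$
      can have different outcomes, and deciding whether $\Full_S$ deletes a
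      given substlet is NP-hard, and W[1]-hard with parameter $S$.
   \end{enumerate}
\end{thm}

\begin{thm}
   \label{Thm_reject}
   Let $\Gamma$ be a finite language.
   \begin{enumerate}
   \item
      If $\Gamma$ has bounded width, then $\Circ_S$ and $\Full_S$ reject the
      same GCSPs over $\Gamma$, for every $S$.
   \item
      If $\Gamma$ contains equality and does not have bounded width, then
      there is an unsolvable GCSP over $\Gamma$, without blockings, that is
      not rejected by $\Circ_S$ for any $S$.
   \end{enumerate}
\end{thm}

\begin{thm}
   \label{Thm_complexity}
   Let $\Gamma$ be a finite language. Given $S$ and a GCSP over $\Gamma$
   whose blockings have at most two variables, deciding whether $\Full_S$
   rejects it is
   \begin{enumerate}
   \item in P, if $\Gamma$ has bounded width,
   \item NP-complete, if $\Gamma$ has a WNU polymorphism but not bounded width,
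   \item $\Sigma_2^p$-complete, if $\Gamma$ has no WNU polymorphism.
   \end{enumerate}
   The hardness results hold already without blockings.
\end{thm}

\noindent
Within the scope of these theorems, and unless P${}={}$NP,
circles are a correct shortcut exactly when a polynomial shortcut exists at all.

Without blockings, $S$-consistency is the $(S+1)$-wise consistency of
Gyssens \cite{Gyssens}, implemented as $R(*,m)C$ in \cite{Karakashian}.
The closest earlier results concern cycles of unrestricted length.
The argument of Chen, Dalmau and Gru{\ss}ien \cite{CDG} shows that
consistency on all cycles implies solvability for majority languages
(see \cite[Section~3.6]{Brady}), and Kozik \cite{Kozik} proved this for
all languages of bounded width. When $S+1\geq|\Sigma^+|$,
Theorem~\ref{Thm_reject}(1) is essentially Kozik's theorem.
We use that theorem to obtain equivalence at every size $S$, with no loss
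in $S$, including sizes at which neither checker decides solvability.
Barto, Kozik, Tan and Valeriote \cite{BKTV} relate near-unanimity operations
to the extension of tuples to solutions, for consistency on sets of variables.

On the side of complexity, the closest work is that of de Haan, Kanj and
Szeider \cite{HKS}, who repeatedly derive literals from subformulas of $k$
propositional clauses. They show that this takes polynomial time for
2-CNF and definite Horn formulas, and is W[1]-hard for Horn formulas
without unit clauses. We know of no earlier classification, over general
languages, of circles or of the cost of $(S+1)$-wise consistency.

In Section~\ref{Sect_networks}, we translate circles into closed walks
in a network. Sections~\ref{Sect_majority} and \ref{Sect_nomajority} treat
filtering with and without a majority polymorphism, and
Section~\ref{Sect_rejection} treats rejection.
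Section~\ref{Sect_algo} gives the polynomial algorithm, and
Section~\ref{Sect_hard} completes the proof of Theorem~\ref{Thm_complexity}.

\section{Translation into Networks}
\label{Sect_networks}

Results on cycles are usually stated for values of variables.
In order to apply them to substlets, we treat clauses as variables,
as in the usual dual encoding. Some care is needed with blockings, because
a set of clauses sees a blocking only when it covers all of its variables.

\begin{defi}
   A \emph{network} has finitely many \emph{nodes} $x$, each with a nonempty,
   finite domain $A_x$, and finitely many \emph{constraints}.
   A constraint $R$ is a set of tuples $(t_x)_{x\in L}$ with $t_x\in A_x$,
   where $L$ is a nonempty set of nodes, called its \emph{scope}.
   A solution gives every node a value, in agreement with every constraint.

   A \emph{step} is a triple $(x,R,y)$, with $x,y$ in the scope of $R$ and
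   possibly equal. It defines the relation $\{(t_x,t_y)\mid t\in R\}$.
   A \emph{walk} $p$ of length $n\geq0$ is a sequence of steps
   $(x_{j-1},R_j,x_j)$, $1\leq j\leq n$.
   For $a\in A_{x_0}$, we write $a+p$ for the image of $\{a\}$ under the
   composition of their relations. The reversed walk is $p^{-1}$.

   The walk is \emph{closed} if $x_0=x_n$. A closed walk is \emph{simple} if
   $x_1,\ldots,x_n$ are distinct, and it \emph{passes} if $a\in a+p$ for all
   $a\in A_{x_0}$. A network is \emph{cycle consistent} if all closed
   walks pass.
\end{defi}

\begin{lem}
   \label{Lem_simple}
   If all simple closed walks of length at most $n$ pass, then
   all closed walks of length at most $n$ pass.
\end{lem}
\begin{proof}
   Use induction on the length. If $x_i=x_j$ with $1\leq i<j$, then the part
   between positions $i$ and $j$ is a shorter closed walk, and so is
   the rest. Both pass. Inserting a passing closed walk into a walk
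   can only enlarge its relation.
\end{proof}

\begin{defi}
   Let $P$ be a GCSP without empty clauses. Let $b\geq2$ be minimal such that
   all blockings have at most $b$ variables. A \emph{link} is a nonempty set
   of at most $b$ pairwise related clauses.

   For $C\subseteq\Sigma^+$, the network $N(C)$ has the clauses of $C$ as
   nodes. The domain of a clause is its set of substlets.
   Each link $L\subseteq C$ is the scope of one constraint, which consists of
   the tuples $(\Theta|_{\var(c)})_{c\in L}$ for the solutions $\Theta$ of $L$.

   We call $P$ \emph{$S$-walk consistent} if it has no empty clause and $N(C)$
   is cycle consistent whenever $|C|\leq S+1$.
\end{defi}

\begin{lem}
   \label{Lem_network}\leavevmode
   \begin{enumerate}
   \item
      The solutions of $N(C)$ are the tuples $(\Theta|_{\var(c)})_{c\in C}$,
      with $\Theta$ a solution of $C$.
   \item
      An operation that preserves $P$ also preserves the domains and constraints
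      of $N(C)$, and every refinement obtained by revising.
   \item
      An $S$-circle consistent GCSP without empty clauses is $S$-walk consistent.
   \end{enumerate}
\end{lem}
\begin{proof}
   (1) A solution of $C$ restricts to a solution of every link in $C$.
   Conversely, take a solution of $N(C)$. Two clauses with a common variable
   form a link, so the selected substlets merge into an assignment $\Theta$.
   Suppose that $\Theta$ contains a blocking $\sigma$. For each variable of
   $\sigma$, pick a clause of $C$ containing it. These clauses form a link
   whose constraint is violated, which is a contradiction.

   (2) The solution set of any set of clauses is a conjunction of clauses and
   sets $R_W$. Being preserved is inherited by conjunctions and projections.

   (3) Let $|C|\leq S+1$. Consider a simple closed walk in $N(C)$, with nodes
   $c_0,\ldots,c_n=c_0$ and links $L_1,\ldots,L_n$, where $n\geq1$.
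   Let $Z=L_1\cup\cdots\cup L_n$. Arrange $c_1,\ldots,c_n$ cyclically.
   Insert each remaining clause of $Z$ once, between $c_{j-1}$ and $c_j$,
   for some $L_j$ that contains it. Any two neighbours now belong to a common
   link. So $Z\subseteq C$ is a circle, and $\Phi(Z)$ holds.
   For each $s\in c_0$, a solution of $Z$ that contains $s$ shows that the walk
   leads from $s$ to $s$. Now apply Lemma~\ref{Lem_simple}.
\end{proof}

\section{Filtering with a Majority Polymorphism}
\label{Sect_majority}

We use the classical Helly property of majority operations, which underlies
the results of \cite{BakerPixley,JCC}.

\begin{lem}
   \label{Lem_helly}
   Let $B_1,\ldots,B_n$ be nonempty sets of tuples that are preserved by a
   majority operation $m$. If they intersect pairwise, they have a common element.
\end{lem}
\begin{proof}
   Let $n\geq3$. By induction, there are $a_1,a_2,a_3$ such that $a_i$ belongs
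   to every $B_j$ with $j\neq i$. Suppose first that $n=3$.
   Then each $B_j$ contains two of the $a_i$, and we need an element of
   all three. The tuple $m(a_1,a_2,a_3)$ is such an element provided that
   \begin{equation}
      \label{Eq_absorb}
      m(a,a',a'')\in B_j \mbox{ whenever two of } a,a',a'' \mbox{ are in } B_j
      \mbox{ and all three are in } A,
   \end{equation}
   for some set $A$ containing all the $B_j$. The same tuple works for $n>3$.
   This proves the lemma \emph{under the additional assumption}
   (\ref{Eq_absorb}).
\end{proof}

\noindent
The additional assumption cannot be dropped, and Lemma~\ref{Lem_helly} is
to be read with it. We say that $B_j$ \emph{absorbs} $A$ when
(\ref{Eq_absorb}) holds. The next lemma shows that the assumption is
met wherever we use the Helly property.
Call a network \emph{arc consistent} if each constraint projects onto the
whole domain of each node in its scope. Cycle consistent networks are
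arc consistent, because of the closed walks $(x,R,x)$.

\begin{lem}
   \label{Lem_absorb}
   Consider an arc consistent network that is preserved by a majority
   operation $m$. Let $p$ be a walk from $x$ to $y$, let $a\in A_x$, and let
   $y$ be in the scope of $R$. Then $a+p$ is nonempty and absorbs $A_y$, and
   $\{t\in R\mid t_y\in a+p\}$ is nonempty and absorbs $R$.
\end{lem}
\begin{proof}
   Nonemptiness follows from arc consistency.
   The set $\{a\}$ absorbs $A_x$ by the majority identities.
   Suppose that $B$ absorbs $A_y$, and let $B'$ be its image under a step
   $(y,R,z)$. Take three values in $A_z$, two of them in $B'$. By arc
   consistency, they are the $z$-entries of tuples $t,t',t''\in R$, two of which
   have their $y$-entry in $B$. The tuple $m(t,t',t'')\in R$ has its $y$-entry
   in $B$, so its $z$-entry is in $B'$. The first claim follows by induction
   on $p$, and the same observation about $m(t,t',t'')$ gives the second.
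\end{proof}

\begin{lem}
   \label{Lem_extend}
   In a cycle consistent network that is preserved by a majority operation,
   every value of every node occurs in a solution.
\end{lem}
\begin{proof}
   Call a partial assignment $(a_x)_{x\in X}$ \emph{coherent} if $a_y\in a_x+p$
   for all $x,y\in X$ and all walks $p$ from $x$ to $y$.
   An assignment to a single node is coherent by cycle consistency.

   Let $(a_x)_{x\in X}$ be coherent, and $z\notin X$. Consider the sets $a_x+p$,
   for $x\in X$ and walks $p$ from $x$ to $z$. These are finitely many
   subsets of $A_z$, and they absorb $A_z$. Two of them, $a_x+p$ and $a_y+q$,
   intersect because $a_y\in a_x+pq^{-1}$. By Lemma~\ref{Lem_helly}, we can
   choose $a_z\in A_z$ in all of them. The extended assignment is coherent:
   walks from $z$ to $X$ are reversals of the walks just considered, and walks
   from $z$ to $z$ pass.

   In this way we reach a coherent assignment to all nodes. For a constraint $R$,
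   consider the sets $\{t\in R\mid t_x=a_x\}$, with $x$ in its scope.
   They absorb $R$, and they intersect pairwise because each $(x,R,y)$ is a
   walk. Their common element shows that $R$ is satisfied.
\end{proof}

\noindent
With Lemma~\ref{Lem_network}(1) and (2), this gives:

\begin{cor}
   \label{Cor_majority}
   An $S$-walk consistent GCSP that is preserved by a majority operation is
   $S$-consistent.
\end{cor}

\noindent
The first statement of Theorem~\ref{Thm_filter}(1) follows.
Indeed, $\Full_S(P)$ is always a refinement of $\Circ_S(P)$. If the latter has no
empty clause, then it is $S$-consistent by Lemma~\ref{Lem_network} and
Corollary~\ref{Cor_majority}, so the two are equal.

\section{Filtering without a Majority Polymorphism}
\label{Sect_nomajority}

In this section, $\Gamma$ is closed and has no majority polymorphism.
We identify a binary operation on $D$ with its table of $|D|^2$ values.
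A \emph{block} is a sequence of $|D|^2$ variables, which can hold such a table.
For a relation $R$ on three blocks, $R_i$ and $R_{ij}$ denote its projections
on one and two blocks. The following is a form of the Baker--Pixley argument
\cite{BakerPixley}.

\begin{lem}
   \label{Lem_pair}
   $\Gamma$ contains nonempty relations $R\subsetneq R'$ on three blocks,
   with $R_{ij}=R'_{ij}$ for all $i<j$.
\end{lem}
\begin{proof}
   Let $R$ consist of the triples of binary operations
   $(f(x,x,y),\,f(x,y,x),\,f(y,x,x))$, where $f$ is a ternary polymorphism.
   Every polymorphism preserves $R$. A nonempty relation with this property
   belongs to the closed language $\Gamma$ by \cite{Geiger}.
   Let $R'\in\Gamma$ be the conjunction of $R_{12},R_{13},R_{23}$.
   Taking for $f$ the three projections, we find $(x,x,y)$, $(x,y,x)$ and
   $(y,x,x)$ in $R$. Hence $(x,x,x)\in R'$. This triple is not in $R$, because
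   the corresponding $f$ would be a majority polymorphism.
\end{proof}

\noindent
It follows that the shape of de Nivelle's counterexample works for $\Gamma$.
Take the clauses $R(X_1,X_2,X_3)$ and $R'(Y_1,Y_2,Y_3)$, and for $i=1,2,3$ one
clause stating $X_i=Y_i\in R_i$.
If one of the first two clauses is omitted, then $\Phi$ holds by taking $X=Y$.
If the $i$-th equality is omitted, then $\Phi$ holds because $R$ and $R'$ have the
same projection on the other two blocks. Since $\Phi$ is inherited by subsets,
it holds for all proper subsets. The five clauses are related as in the graph
$K_{2,3}$, so they are not a circle.
Thus $\Circ_4$ deletes nothing, while $\Full_4$ refines $R'$ to $R$.

For hardness, we offer two of the three equalities many alternative routes,
and let these routes share clauses.

\begin{defi}
   A \emph{double graph} consists of two disjoint, loopless multigraphs
   $G_1,G_2$, whose edges are indexed by the same set of \emph{items}.
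   Each $G_i$ has two distinct terminals $X_i,Y_i$. A set of items is
   \emph{connecting} if it contains a path from $X_i$ to $Y_i$ in $G_i$,
   both for $i=1$ and for $i=2$.

   The GCSP of a double graph has a block for every vertex, and an extra
   block $Z$. Its clauses are the \emph{source} $R'(X_1,X_2,Z)$, the \emph{sink}
   $R(Y_1,Y_2,Z)$, and for each item, with ends $U_i,V_i$ in $G_i$, the clause
   \[ U_1=V_1 \ \wedge\ U_2=V_2 \ \wedge\ (U_1,U_2)\in R_{12}. \]
\end{defi}

\begin{lem}
   \label{Lem_double}
   If $C$ contains the source, the sink and a connecting set, then the
   substlets of the source in $R'\setminus R$ occur in no solution of $C$.
   Every other $C$ has property $\Phi$.
\end{lem}
\begin{proof}
   A connecting set forces $X_1=Y_1$ and $X_2=Y_2$, which proves the first claim.

   For $a=(a_1,a_2,a_3)\in R'$, let $\Theta_a$ assign $a_i$ to all vertices of
   $G_i$, and $a_3$ to $Z$. It satisfies the source and all items.
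   If $a\in R$, it also satisfies the sink. The $\Theta_a$ with $a\in R$ cover
   all substlets of the sink and of the items.

   It remains to extend a substlet $a$ of the source, when $C$ contains
   the sink but no connecting set. Say that the items of $C$ do not connect
   $X_1$ to $Y_1$; the other case is symmetric. Since $R_{23}=R'_{23}$, there is
   an $a_1'$ with $(a_1',a_2,a_3)\in R$. Modify $\Theta_a$ by assigning $a_1'$ to
   the vertices that are connected to $Y_1$ by items of $C$.
   Both $(a_1,a_2)$ and $(a_1',a_2)$ are in $R_{12}$, so the result satisfies $C$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{Thm_filter}(2)]
   Let $\Gamma_0$ consist of the relations used in this section.
   We reduce from \emph{partitioned subgraph isomorphism}: given a graph $H$
   without isolated vertices, and a graph $G$ with disjoint vertex classes
   $V_u$ for $u\in V(H)$, can one choose $a_u\in V_u$ so that $a_ua_v$ is an edge
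   of $G$ for every edge $uv$ of $H$? This is NP-hard, and W[1]-hard with
   parameter $|E(H)|$, because it includes the clique problem.

   For each ordered pair $(u,v)$ of adjacent vertices of $H$, create a
   \emph{group} of items, one for each pair $(a,a')\in V_u\times V_v$ that is
   adjacent in $G$. There are $\ell=2|E(H)|$ groups. The vertices of $G_1$ and of
   $G_2$ are arranged in levels $0,\ldots,\ell$. Each graph puts the groups in its
   own order, and the items of its $j$-th group join level $j-1$ to level $j$.
   \begin{itemize}
   \item
      In $G_1$, groups with the same first component $u$ are consecutive.
      The level between two such groups is a copy of $V_u$, in which item
      $(a,a')$ ends at $a$.
   \item
      In $G_2$, the groups $(u,v)$ and $(v,u)$ are consecutive. The level between
      them has a vertex for each edge of $G$ between $V_u$ and $V_v$.
      Item $(a,a')$ ends at $\{a,a'\}$.
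   \end{itemize}
   All other levels have a single vertex, and levels $0$ and $\ell$ are the
   terminals.

   A set of at most $\ell$ items is connecting iff it has exactly one item from
   each group, and consecutive items meet, in both graphs. In $G_1$, this says
   that all items from groups $(u,\cdot)$ start with the same $a_u$. In $G_2$,
   it then says that the item from $(u,v)$ is $(a_u,a_v)$.
   So such a set exists iff the instance is positive.
   Take $S+1=\ell+2$. By Lemma~\ref{Lem_double}, $\Full_S$ deletes
   $R'\setminus R$ from the source if the instance is positive, and deletes
   nothing otherwise.
\end{proof}

\noindent
The construction has two further consequences. Under the Exponential
Time Hypothesis, partitioned subgraph isomorphism cannot be solved in time
$f(H)\,n^{o(k/\log k)}$, where $k=|E(H)|$ \cite{Marx}. Hence $\Full_S$ over
$\Gamma_0$ cannot be computed in time $f(S)\,n^{o(S/\log S)}$, and enumerating all
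subsets is close to optimal.

Secondly, take $G=H=K_k$ with singleton classes. Then every proper subset of the
clauses has property $\Phi$, the whole set does not, and its graph of related
clauses has $K_k$ as a minor. So the conjecture cannot be repaired for $\Gamma$
by replacing circles with any class of shapes that excludes a fixed minor.

\section{Rejection and Bounded Width}
\label{Sect_rejection}

We use the description of bounded width by the pebble game of Feder and
Vardi \cite{FV}.

\begin{defi}
   \label{Def_width}
   A \emph{$k$-strategy} for a GCSP without blockings is a nonempty set
   $\mathcal H$ of assignments, each to at most $k$ of its variables, with the
   following properties: $\mathcal H$ is closed under restriction, each member
   satisfies all clauses whose variables it covers, and each member with fewer
   than $k$ variables extends within $\mathcal H$ to any further variable.
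   A finite language $\Gamma$ has \emph{bounded width} if, for some $k$, every
   GCSP over $\Gamma$ without blockings that has a $k$-strategy is solvable.
\end{defi}

\noindent
A finite language has bounded width iff it has WNU polymorphisms of all
arities $\geq3$ (\cite{MM,BK}, see also \cite{BKW}). We need the following
theorem of Kozik \cite[Theorem~3.3]{Kozik}, in the form given by Zhuk
\cite[Section~5.4]{ZhukStrong}.

\begin{thm}[Kozik]
   \label{Thm_kozik}
   Suppose that the domains of a cycle consistent network are subsets of a
   finite set, and that its domains and constraints are preserved by idempotent
   WNUs of all arities $\geq3$ on this set. Then the network has a solution.
\end{thm}

\noindent
Our values are tuples of constants, and we can give them a common length by
repeating entries. Idempotence is obtained by the usual passage to the core.
Let $e$ be a unary polymorphism of $\Gamma$ with a smallest image $E$.
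After replacing $e$ by a power, it is the identity on $E$. If $w$ is a WNU
polymorphism, then $g(x)=e(w(x,\ldots,x))$ permutes $E$, by minimality.
If $g^n$ is the identity on $E$, then $g^{n-1}\circ e\circ w$ is a polymorphism that
restricts to an idempotent WNU on $E$.

Suppose that a cycle consistent network is preserved by all polymorphisms of a
language of bounded width. Applying $e$ to all its values gives a cycle
consistent network, which consists of those original values and tuples that
lie over $E$. Theorem~\ref{Thm_kozik} applies to it, so the original
network has a solution.

\begin{lem}
   \label{Lem_width}
   Let $\Gamma$ have bounded width. If $P$ is $S$-walk consistent and preserved by
   all polymorphisms of $\Gamma$, then $\Full_S$ does not reject $P$.
\end{lem}
\begin{proof}
   The network $N(\Sigma^+)$ need not be cycle consistent, because long cycles were
   never checked. We therefore unfold the computation of $\Full_S$ into
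   networks that have no long simple cycles, much as one unfolds a Datalog
   derivation \cite{FV}.

   Let $P^0=P$, and write $c^k$ for the version of $c$ in $P^k$. Let $c^{k+1}$
   consist of those $s\in c^k$ that occur in a solution of $C$ in $P^k$,
   for every $C\ni c$ with $|C|\leq S+1$. The sequence becomes constant at
   $\Full_S(P)$. We show that no $c^k$ is empty.

   To \emph{glue} two disjoint networks means to identify a node of one with a
   node of the other that has the same domain. A closed walk using constraints
   from both sides changes sides twice, so it visits the identified node twice and
   is not simple. By Lemma~\ref{Lem_simple}, gluing preserves cycle consistency.

   We define networks $T_c^k$, each with a root whose domain is $c$.
   The network $T_c^0$ consists of the root alone. For $T_c^{k+1}$, take a copy of
   $N(C)$, formed in $P$, for every $C\ni c$ with $|C|\leq S+1$.
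   Glue these copies at their nodes $c$, which become the root.
   Then glue to every node, including the root, a fresh copy of $T_d^k$ by its
   root, where $d$ is the clause that the node stands for.

   In every solution of $T_c^k$, the root has a value in $c^k$. This is clear for
   $k=0$. In $T_c^{k+1}$, each node $d$ of each copy of $N(C)$ has a value in $d^k$
   by induction. By Lemma~\ref{Lem_network}(1), the copy yields a solution of $C$
   in $P^k$, which contains the value of the root. So this value is in $c^{k+1}$.

   Each $T_c^k$ is cycle consistent and preserved by all polymorphisms. It
   therefore has a solution, and $c^k\neq\emptyset$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{Thm_reject}]
   (1) If $\Circ_S$ rejects $P$, then so does $\Full_S$. Otherwise,
   Lemmas~\ref{Lem_network} and \ref{Lem_width} show that $\Circ_S(P)$, and hence
   $P$, has an $S$-consistent refinement without empty clauses.

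   (2) Let $r$ be the largest arity in $\Gamma$. There is an unsolvable $Q$ over
   $\Gamma$, without blockings, that has a $3r$-strategy $\mathcal H$.
   We stretch $Q$ so that circles have no useful chords.

   Create a \emph{station} $c$ with $V(c)=\var(c)$ for every clause $c$ of $Q$,
   and a station $(v,c)$ with $V(v,c)=\{v\}$ for every $v\in\var(c)$.
   Each station $h$ has private copies $v^h$ of the variables $v\in V(h)$.
   Station $c$ carries a copy of the clause $c$. If $v$ occurs in the clauses
   $c_1,\ldots,c_n$, join each $(v,c_j)$ by a \emph{wire} to $c_j$, and also to
   $(v,c_{j+1})$ when $j<n$. A wire for $v$ between $h$ and $h'$ consists of
   three equality clauses
   \[ v^h=y, \qquad y=y', \qquad y'=v^{h'}, \]
   with $y,y'$ fresh. We call them its \emph{ends} and its \emph{middle}.
   The resulting GCSP is unsolvable.
   Refine the clause at station $c$ to the members of $\mathcal H$ with domain
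   $\var(c)$, and the clauses of a wire for $v$ to the pairs $(a,a)$ with
   $v/a\in\mathcal H$. No clause becomes empty. We show that every circle $Z$ now
   has property $\Phi$.

   Call a wire \emph{used} if its middle is in $Z$. We claim that no station meets
   three used wires. This is clear if $|Z|\leq2$. Otherwise, the neighbours of a
   used middle in the circle are the two ends of its wire. Each of these ends has
   a second neighbour. At a station $c$, this must be the clause of the station,
   which has only two neighbours. At a station $(v,c)$, it must be another end
   at that station, and there are at most three such ends. If all three belonged
   to used wires, they would be divided into pairs, which is impossible.
   So the used wires form disjoint paths and cycles on the stations.

   Let a substlet of a clause in $Z$ be given. Let $h_0$ be the station at which
   this clause lies (for a middle, either station of the wire).
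   Choose $\eta_0\in\mathcal H$ with domain $V(h_0)$ that agrees with the substlet.
   Follow the used wires through stations $h_0,h_1,\ldots$, keeping a member of
   $\mathcal H$ that extends $\eta_0$ and has domain $V(h_0)\cup V(h_j)$.
   In order to proceed, extend it to $V(h_{j+1})$ and restrict again.
   This needs at most $3r$ variables. Each station receives values that agree with
   those of the previous station and with $\eta_0$, so a cycle closes correctly.
   On a path, do this in both directions. Treat the other components in the same
   way, with an arbitrary start.
   Finally, give each $y$ and $y'$ the value of the station variable next to it.
   This satisfies all station clauses, all ends and all used middles,
   and it contains the given substlet.
\end{proof}

\noindent
Counterexamples without blockings do require some assumption on the language:

\begin{exa}
   \label{Exa_colour}
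   Let $\Gamma$ consist only of $\neq$ on four constants, which does not have
   bounded width. A GCSP over $\Gamma$ without blockings or empty clauses is a
   graph. Since colours can be permuted, $\Phi(C)$ says that $C$ is $4$-colourable.
   A minimal graph that is not $4$-colourable is $4$-edge-connected \cite{Dirac}.
   Hence it has a closed trail through all vertices \cite{Jaeger}, and its
   edges form a circle \cite{HNW}. So $\Circ_S$ and $\Full_S$ have the same outcome
   on all such instances.
\end{exa}

\section{A Polynomial Checker Based on Walks}
\label{Sect_algo}

There can still be exponentially many circles. We now avoid generating them.
In this section all blockings have at most two variables, so that links have at
most two clauses. We may assume $S\leq|\Sigma^+|$. The algorithm is a version of
Kozik's singleton linear arc consistency \cite{Kozik}, applied to substlets,
with a bound on the length of walks.

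\begin{algo}
   A call ${\bf walk}(P,S)$ repeats the following steps. The network
   $N(\Sigma^+)$ is always formed from the current refinement.
   \begin{description}
   \item[LINKS]
      Revise links until all of them have property $\Phi$.
      If some clause is empty, reject.
   \item[WALKS]
      Mark every substlet $s$ of every clause $c$ for which there is a closed
      walk $p$ at $c$, of length at most $S+1$, with $s\notin s+p$.
      If nothing is marked, return the current refinement.
      Otherwise, delete all marked substlets at once.
   \end{description}
\end{algo}

\begin{lem}
   \label{Lem_walk}
   The algorithm never deletes a substlet of $\Full_S(P)$. Every operation that
   preserves $P$ preserves all intermediate refinements. A returned refinement is
   $S$-walk consistent.
\end{lem}
\begin{proof}
   If $\Full_S(P)$ has an empty clause, then all its clauses are empty, and the
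   first claim is trivial. Otherwise, consider the network of $\Full_S(P)$.
   The links of a simple closed walk of length $n\leq S+1$ together contain at most
   $\max(2,n)\leq S+1$ clauses, so the walk passes. By Lemma~\ref{Lem_simple}, all
   closed walks of length at most $S+1$ pass. Their relations can only grow in
   a larger refinement, so {\bf WALKS} marks nothing of $\Full_S(P)$.
   Clearly, {\bf LINKS} deletes nothing of it either.

   The second claim follows from Lemma~\ref{Lem_network}(2), because the unmarked
   part of a clause is an intersection of sets $\{s\mid s\in s+p\}$, which are
   definable by conjunction and projection.
   For the third claim, note that a simple closed walk in $N(C)$ has length at most
   $|C|$, and apply Lemma~\ref{Lem_simple}.
\end{proof}

\noindent
By Lemma~\ref{Lem_width}, {\bf walk} rejects the same instances as $\Full_S$ over a
language of bounded width. By Corollary~\ref{Cor_majority}, it has the same outcome
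as $\Full_S$ whenever a majority operation preserves $P$.
Every round except the last deletes a substlet. The next lemma therefore completes
the proofs of Theorems~\ref{Thm_filter}(1) and \ref{Thm_complexity}(1).

\begin{lem}
   Whether $s\in c$ has to be marked can be decided in polynomial time, if $P$ is
   over a fixed finite language, and also if $P$ is preserved by a majority
   operation.
\end{lem}
\begin{proof}
   Over a fixed finite language, clauses have bounded size. There are then only
   linearly many pairs $(d,X)$ with $d$ a clause and $X\subseteq d$. Use breadth
   first search from $(c,\{s\})$, taking images under steps, and test whether some
   $(c,X)$ with $s\notin X$ is reached within $S+1$ steps.

   In the majority case, clauses may be large. After {\bf LINKS}, the network is
   arc consistent, so Lemma~\ref{Lem_absorb} supplies the absorption needed
   for Lemma~\ref{Lem_helly}. Say that $s$ \emph{survives} $n$ if $s\in s+p$ for
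   all closed walks $p$ at $c$ of length at most $n$. Let $X_d^k$ be the
   intersection of $d$ with all $s+p$, where $p$ leads from $c$ to $d$ and has
   length at most $k$. We have three facts.
   \begin{enumerate}
   \item
      \emph{$s$ survives $2k$ iff no $X_d^k$ is empty.}
      The closed walks in question are the $pq^{-1}$ with $p,q$ of length at most
      $k$, and $s\in s+pq^{-1}$ iff $s+p$ meets $s+q$. Apply Lemma~\ref{Lem_helly}.
   \item
      \emph{If $s$ survives $2k$, then it survives $2k+1$ iff for every step
      $(d,R,d')$, some $t\in R$ has $t_d\in X_d^k$ and $t_{d'}\in X_{d'}^k$.}
      Sufficiency follows by splitting a closed walk at its middle step.
      For necessity, apply Lemma~\ref{Lem_helly} to $R$ and its subsets
      $\{t\mid t_d\in s+p\}$ and $\{t\mid t_{d'}\in s+q\}$, with $p,q$ of length at
      most $k$. Two subsets of the same kind meet by (1) and arc consistency.
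      Two of different kinds meet because $s$ survives $2k+1$.
   \item
      \emph{If $s$ survives $2k$, then $X_{d'}^{k+1}$ is the intersection of
      $X_{d'}^k$ with the images of the $X_d^k$ under all steps $(d,R,d')$.}
      This intersection is clearly contained in $X_{d'}^{k+1}$. Conversely, let
      $a\in X_{d'}^{k+1}$. The set $a+(d',R,d)$ meets each set $s+p$ in the
      definition of $X_d^k$, and these meet each other. By Lemma~\ref{Lem_helly},
      it meets $X_d^k$.
   \end{enumerate}
   Start with $X_c^0=\{s\}$ and $X_d^0=d$ for $d\neq c$. For increasing $k$,
   apply the tests (1) and (2) and the recurrence (3), until a test fails or length
   $S+1$ is reached.
\end{proof}

\noindent
In the majority case, the algorithm does not need to know the operation,
and neither the arities nor the number of constants has to be bounded.

\section{The Complexity of Rejection}
\label{Sect_hard}

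We start with the remaining upper bounds of Theorem~\ref{Thm_complexity}.
A rejection is witnessed by a polynomially long sequence of deletions, each with a
set $C$ that justifies it. Checking a justification is in coNP, so the problem is
in $\Sigma_2^p$.

Suppose that $\Gamma$ has a WNU polymorphism, and take $e$ and $E$ as in
Section~\ref{Sect_rejection}. Applying $e$ to all substlets of all clauses gives a
refinement $e(P)$. Since $e$ maps solutions to solutions, it maps $S$-consistent
refinements of $P$ to $S$-consistent refinements of $e(P)$. So $\Full_S$ rejects $P$
iff it rejects $e(P)$. Now guess the sets to be revised in $e(P)$.
All clauses that arise, all singleton clauses, and the $R_W$ restricted to $E$ have
bounded arity and are preserved by one idempotent WNU on $E$.
Constraint satisfaction over a finite language with such a polymorphism is in P,
by Bulatov \cite{Bulatov} and Zhuk \cite{Zhuk}.
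Hence each revision takes polynomial time, and the problem is in NP.

For the lower bounds, it is not enough to exclude small unsolvable sets in
negative instances, since the checker can reach an empty clause through a long
series of deletions. We therefore start from instances in which nothing can be
deleted until a small set is unsolvable.

\begin{defi}
   A GCSP $Q$ without blockings, over a set $B$ of constants, is \emph{uniform} if
   \begin{enumerate}
   \item
      every solvable set of clauses has property $\Phi$, and
   \item
      every clause $q$ has at least two variables, and for any two of them, $u$ and
      $v$, the pairs $(s(u),s(v))$ with $s\in q$ form a connected bipartite graph on
      two copies of $B$.
   \end{enumerate}
   Let $\tau(Q)$ be the size of a smallest unsolvable set of clauses, or $\infty$ if
   there is none.
\end{defi}

\noindent
For an operation $w\colon D^I\to D$ and a map $\pi\colon I\to J$, define
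$w^\pi\colon D^J\to D$ by $w^\pi(f)=w(f\circ\pi)$. A \emph{minion homomorphism} is an
arity preserving map $\xi$ between sets of operations, with
$\xi(w^\pi)=\xi(w)^\pi$. We use two known facts about a finite language $\Gamma$
(\cite{BK,BOP,MM}, see \cite{BKW}). If $\Gamma$ does not have bounded width, then for
some prime $p$ its polymorphisms have a minion homomorphism to the operations
$\sum_i\alpha_ix_i$ on $\mathbb Z_p$ with $\sum_i\alpha_i=1$. If $\Gamma$ has no WNU
polymorphism, they have a minion homomorphism to the projections.
The gadgets in the next lemma are the standard ones, see \cite{BBKO}.

\begin{lem}
   \label{Lem_transfer}
   Let $\xi$ be a minion homomorphism from the polymorphisms of $\Gamma$ to those of a
   finite language $\Delta$ on $B$. There are a constant $g\geq1$ and a polynomial
   translation of uniform $Q$ over $\Delta$ into $Q'$ over $\Gamma$, without blockings,
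   such that $\Full_S$ rejects $Q'$ if $g\,\tau(Q)\leq S+1$, and does not reject $Q'$ if
   $\tau(Q)>S+1$.
\end{lem}
\begin{proof}
   For each clause $q$ of $Q$ and each function $f\colon q\to D$, define a variable
   \[ [q,f]=\left\{\begin{array}{ll}
      \langle a\rangle & \mbox{if } f \mbox{ is constant with value } a,\\
      \langle u,f'\rangle & \mbox{if } f \mbox{ is not constant and } f(s)=f'(s(u))
         \mbox{ for all } s\in q,\\
      \langle q,f\rangle & \mbox{otherwise.}
   \end{array}\right. \]
   In the second case, $u\in\var(q)$ and $f'\colon B\to D$ are unique by the
   connectedness condition. The \emph{gadget} of $q$ has the clause
   $R([q,f_1],\ldots,[q,f_n])$ whenever $R\in\Gamma$ and
   $(f_1(s),\ldots,f_n(s))\in R$ for all $s\in q$. Let $Q'$ be the union of the
   gadgets, and let $g$ bound the number of clauses in a gadget.

   Suppose that the gadgets of a set $C$ have a common solution, and extend it
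   arbitrarily to all variables $[q,f]$. For $q\in C$, let $w_q(f)$ be the value of
   $[q,f]$. The gadget says that $w_q\colon D^q\to D$ is a polymorphism.
   Write $\pi_u(s)=s(u)$. The operation $w_u=w_q^{\pi_u}$ is the same for all $q\in C$
   containing $u$. Assign to $u$ the value $\xi(w_u)(\mathrm{id}_B)=\xi(w_q)(\pi_u)$.
   On $\var(q)$, this assignment is $\xi(w_q)$ applied to the substlets of $q$, so it
   belongs to $q$. Thus $C$ is solvable. It follows that $Q'$ has an unsolvable set of
   at most $g\,\tau(Q)$ clauses when $\tau(Q)$ is finite.

   Now let $\tau(Q)>S+1$. For every clause of $Q'$, fix a $q$ whose gadget contains it,
   and refine the clause to the substlets $[q,f_j]\mapsto f_j(s)$ with $s\in q$.
   Any $S+1$ or fewer clauses of $Q'$ come from a solvable set $C$ of clauses of $Q$,
   and $\Phi(C)$ holds by uniformity. Given a substlet that arises from $s\in q$, take a
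   solution $\Theta$ of $C$ that contains $s$. Assign $f(\Theta|_{\var(q')})$ to
   $[q',f]$, for all $q'\in C$. This is well defined, because $\langle a\rangle$
   receives $a$, and $\langle u,f'\rangle$ receives $f'(\Theta(u))$.
   It solves the chosen clauses and contains the given substlet.
   So the refinement is $S$-consistent, and it has no empty clause.
\end{proof}

\noindent
The lemma loses a factor $g$, so we need hardness with a gap. Our first source is
\emph{label cover}. An instance is a graph $(V,F)$ without isolated vertices, with a
finite set of labels for each vertex, and a map $\pi_{f,u}$ on the labels of $u$ for
each edge $f$ and each of its ends $u$. A labelling $(a_u)$ satisfies $f=uv$ if
$\pi_{f,u}(a_u)=\pi_{f,v}(a_v)$. For every $\delta>0$, it is NP-hard to distinguish
satisfiable instances from those in which no labelling satisfies more than a fraction
$\delta$ of the edges \cite{ALMSS,Raz}. Our use of linear equations follows the idea of
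\cite{ABSS}. The additional work is to make them ternary and uniform.

\begin{lem}
   \label{Lem_linear}
   Fix a prime $p$. A label cover instance can be translated in polynomial time into a
   uniform $Q$ whose clauses are equations $\pm x\pm y\pm z=\beta$ over $\mathbb Z_p$,
   such that the following hold. If the instance is satisfiable, then
   $\tau(Q)\leq8|F|$. If $\tau(Q)\leq K|F|$, then some labelling satisfies at least a
   fraction $1/(2K^2)$ of the edges.
\end{lem}
\begin{proof}
   Give the two ends of each edge $f$ opposite signs $\epsilon_{f,u}=\pm1$. Take the
   \emph{target} equation $\sum_{u\in V}z_u=1$, and for each vertex $u$ and label $a$
   the equation
   \[ (u,a)\colon\qquad z_u+\sum_{f\ni u}\epsilon_{f,u}\,x_{f,\pi_{f,u}(a)}=0. \]
   Replace every unknown $y$ by $y'+y''$. An equation with $n\geq2$ unknowns then
   reads $t_1+\cdots+t_{2n}=\beta$. Here $t_1,\ldots,t_n$ are the terms with one prime,
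   and $t_{n+j}$ is the partner of $t_j$. Split it into a \emph{chain} of $2n-2$ ternary
   equations
   \[ h_{j-1}+t_j=h_j \qquad (2\leq j\leq2n-1), \]
   where $h_2,\ldots,h_{2n-2}$ are fresh, $h_1$ stands for $t_1$, and $h_{2n-1}$ stands
   for $\beta-t_{2n}$. Let $Q$ consist of all chains.

   We check uniformity. The connectedness condition holds because any two unknowns of an
   equation can be chosen freely. The homogeneous version of $Q$ is solved by choosing
   all $y'$ freely, putting $y''=-y'$, and taking partial sums for the $h_j$.
   For $j\leq n$, this gives $h_{j-1}=t_1+\cdots+t_{j-1}$. For $j=n+i$ with $1\leq i<n$,
   it gives $h_{j-1}=t_i+\cdots+t_n$ and $t_j=-t_i$. In both cases $(h_{j-1},t_j)$ takes
   all $p^2$ values. By adding a homogeneous solution, we can therefore make a solution of
   any set of equations contain any chosen substlet of one of them.

   If $(a_u)$ satisfies all edges, then the equations $(u,a_u)$ sum to $\sum_uz_u=0$,
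   which contradicts the target. Their chains contain $\sum_u2\deg(u)=4|F|$ equations,
   and the chain of the target contains $2|V|-2\leq4|F|$.

   Conversely, an unsolvable set has a linear combination in which all unknowns cancel
   and the constant does not. Cancellation of the $h_j$ forces the coefficients to be
   constant along each chain. The target chain has a nonzero coefficient, which we scale
   to $-1$. Let $\lambda_{u,a}$ be the coefficient of chain $(u,a)$, and let
   $L_u=\{a\mid\lambda_{u,a}\neq0\}$. Cancellation of the other unknowns gives
   \[ \sum_a\lambda_{u,a}=1, \qquad
      \sum_{a:\,\pi_{f,u}(a)=\gamma}\lambda_{u,a}
      =\sum_{a:\,\pi_{f,v}(a)=\gamma}\lambda_{v,a}
      \quad\mbox{for all } f=uv \mbox{ and } \gamma. \]
   For each edge, the last two sums are nonzero for some $\gamma$. So some pair in
   $L_u\times L_v$ satisfies the edge. The unsolvable set has at least
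   $\sum_u2\deg(u)|L_u|=2\sum_{uv\in F}(|L_u|+|L_v|)$ equations. If this is at most
   $K|F|$, then at least half of the edges have $|L_u|+|L_v|\leq K$. Choosing each
   $a_u\in L_u$ at random satisfies each such edge with probability at least $1/K^2$.
\end{proof}

\begin{proof}[Proof of hardness in Theorem~\ref{Thm_complexity}]
   (2) The operations $\sum_i\alpha_ix_i$ with $\sum_i\alpha_i=1$ preserve linear
   equations, so Lemma~\ref{Lem_transfer} applies to the instances of
   Lemma~\ref{Lem_linear}. Take $K=8g$, $\delta<1/(2K^2)$ and $S+1=K|F|$.
   Satisfiable instances of label cover give $g\,\tau(Q)\leq S+1$, and negative
   instances give $\tau(Q)>S+1$.

   (3) Projections preserve every relation, so we may take for $\Delta$ the relation
   $\neq$ on three colours. Every loopless graph is a uniform instance over $\Delta$,
   since colours can be permuted and the bipartite graph of $\neq$ is a $6$-cycle.

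   We reduce from \emph{succinct set cover}. Umans \cite{Umans} (see also \cite{SU})
   proved that the following is $\Sigma_2^p$-hard for every constant $K$: given 3-DNF
   formulas $\phi_1,\ldots,\phi_n$ and $k\geq1$, distinguish the case that a disjunction
   of at most $k$ of them is a tautology from the case that no disjunction of at most
   $Kk$ of them is.

   Apply the usual reduction from satisfiability to $3$-colouring to the CNF of
   $\bigwedge_i(\neg z_i\vee\neg\phi_i)$. It gives a graph $G_0$ with vertices
   $T,z_1,\ldots,z_n$ and the following property: for every set $I$ of indices, $G_0$ has
   a colouring in which all $z_i$ with $i\in I$ have the colour of $T$ iff
   $\bigvee_{i\in I}\phi_i$ is not a tautology. Let $M$ be its number of edges.

   A \emph{diamond} is $K_4$ without one edge, and its \emph{tips} are the two
   nonadjacent vertices. A diamond forces its tips to have the same colour. If any of its
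   five edges is left out, the tips can have any two colours. Obtain $Q$ from $G_0$ by
   joining $T$ to each $z_i$ by a string of $M$ diamonds, attached tip to tip.

   In the positive case, $G_0$ with at most $k$ strings is not colourable, so
   $\tau(Q)\leq M+5Mk\leq6Mk$. In the negative case, a subgraph with at most $Kk$
   complete strings is colourable, because incomplete strings impose no condition on their
   ends. So $\tau(Q)>5MKk$. Take $K=2g$ and $S+1=6gMk$, and apply
   Lemma~\ref{Lem_transfer}.
\end{proof}

\section{Conclusions}

The circle conjecture has two true versions. Circles find all deletions when there is
a majority polymorphism, and all rejections when the language has bounded width. The
first condition is necessary for closed languages, and the second for finite languages
with equality. When blockings have at most two variables, the respective task can then
be done in polynomial time, without generating a single circle. Beyond these borders it
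is NP-hard. Parity equations are a notable case: solving them is easy, while
predicting whether the local consistency checker rejects them is NP-complete.

Two questions are left open. We have not classified the outcome of filtering for
arbitrary finite languages, where Example~\ref{Exa_colour} shows that graph theoretic
effects play a role. We have also not determined the cost of checking for languages of
bounded width when blockings have three or more variables.

For geometric resolution, the positive results apply only to matching instances whose
relations have the required polymorphisms. For example, an equality conclusion over three
or more constants gives the relation $\neq$, which has no WNU polymorphism.
We have not implemented the algorithm of Section~\ref{Sect_algo}.

\end{document}
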